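# Forward secret-key capacity of arbitrary compound quantum sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the forward secret-key capacity of every finite-dimensional compound memoryless tripartite quantum source, under strong security and for every positive or infinite limit on the public communication rate. The generating set is arbitrary, and all three parties may hold quantum systems. The capacity is given by a multi-letter formula evaluated on the closure of the generating set. Below capacity, error and leakage decay exponentially. This removes both hypotheses of the coding theorem of Boche and Janßen, namely regularity of the set and classicality of the sender. We also determine the capacity when the sender knows her marginal state, and show that this knowledge never helps for closed sets. Finally, the formula extends to sources fed by a cost-constrained quantum jammer, who may entangle all inputs with the eavesdropper before the protocol starts.

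## I. Introduction

Two parties who hold correlated systems can turn them into a secret key by public discussion. If the underlying state is known, the best rate with communication in one direction is given by a theorem of Devetak and Winter [4]. In applications the parties usually know only a set $\mathfrak I$ containing the state, and a single protocol must work for all members of this set. This is the compound source model.

Boche and Janßen [1] found the capacity of this model under two hypotheses. The sender's system must be classical, so that the source is classical-quantum-quantum (cqq). The set must also be *regular*: the states compatible with a sender marginal must vary uniformly continuously with that marginal. They showed that their formula can fail without regularity. They left open the capacity of general irregular sources and of sources with a quantum sender.

We solve both problems in finite dimensions. Our contributions are as follows.

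1. For every set $\mathfrak I$ of tripartite states, the capacity is the minimum, over sender marginals, of a multi-letter expression evaluated on the corresponding part of the *closure* of $\mathfrak I$. The result covers every positive limit on the public communication rate. Error and leakage are at most $2^{-cn}$, compared with $2^{-cn^{1/16}}$ in [1].
2. With sender marginal information (SMI), the same expression applies without the closure. SMI can therefore help only if the set is not closed.
3. The formula extends to sources which are not memoryless. Here an unknown channel is fed by a jammer whose inputs obey a linear cost constraint and may be entangled with each other and with the eavesdropper.

Regularity can be dropped because only half of it is needed. In a compact set, every state whose marginal is close to $\sigma$ is close to some state with marginal exactly $\sigma$. A code built for the states with marginal $\sigma$ therefore also serves all nearby marginals, and finitely many codes suffice. Taking the closure costs nothing, because the performance of a fixed protocol is continuous in the state.

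### Related work

Key agreement from classical sources goes back to Ahlswede and Csiszár [2] and Maurer [3]. Limited communication was studied in [5]. Classical compound sources with finitely many sender marginals were treated by Tavangaran et al. [6, 7], including communication limits. Watanabe, Matsuura and Takagi [8] recently gave a universal protocol for cqq sources with known sender distribution. To our knowledge, [1] has remained the most general capacity theorem for unknown marginals.

Estimating the marginal and then selecting a code is the strategy of [1, 6]. The closest earlier use of compactness is by Tirone, Mele, Giovannetti and Lami [9], who express worst-case two-way *entanglement* distillation as a minimum over the closure of the family; see also [10]. There the parties can estimate their joint state. Here the sender can learn only her marginal, so all states sharing that marginal must be served at once.

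For jammed sources we use the post-selection method of Christandl, König and Renner [12]. We remove the resulting common randomness in the spirit of Ahlswede [13], by matrix multiplicative weights [14]. Reductions of adversarial models to compound ones appear in [15] for entanglement distillation and in [16] for channels with a quantum jammer. Other borrowed techniques are credited where they are used.

### Outline

Sections II and III contain the notation, definitions and main results. Sections IV, V and VI treat sources without state knowledge, with SMI, and with a jammer. Section VII discusses regularity and Section VIII gives two special cases. The basic code and the continuity bounds are derived in the appendices.

## II. Notation and preliminary results

All Hilbert spaces are finite-dimensional, and $\log$ has base two. We write $S$ for the von Neumann entropy, $h$ for the binary entropy, $[M]=\{1,\dots,M\}$, and $\pi_M$ for the uniform state on $[M]$. For a set $\mathfrak A$ of states, $\mathfrak A^\eta$ is the set of all states at trace-norm distance at most $\eta$ from $\mathfrak A$.

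We use four standard facts.

**(F1)** [17] If $\|\omega-\omega'\|_1\le\epsilon$, then
$$|S(X|Y)_\omega-S(X|Y)_{\omega'}|\le\varphi_{\dim X}(\epsilon),\qquad \varphi_d(\epsilon):=\epsilon\log d+\Big(1+\frac\epsilon2\Big)h\Big(\frac{\epsilon}{2+\epsilon}\Big).$$

**(F2)** For $0<\epsilon\le1$, every subset of the unit ball of a real $D$-dimensional normed space contains an $\epsilon$-net of at most $(3/\epsilon)^D$ points.

**(F3)** [18] If $0\le P\le\mathbb 1$ and $Q\ge0$, then $\mathbb 1-(P+Q)^{-1/2}P(P+Q)^{-1/2}\le2(\mathbb 1-P)+4Q$.

**(F4)** [11, Thm. 5.5.1] Let $\omega_{KY}$ be a subnormalized state, classical on $K$, with $\omega_{KY}\le a\,\mathbb 1\otimes\zeta_Y$ for a subnormalized state $\zeta$. If $M$ is a power of two and $u$ is a uniformly random function into $[M]$, then $\mathbb E\|\omega_{u(K)Y}-\pi_M\otimes\omega_Y\|_1\le\sqrt{aM}$.

The next lemma is due to Datta and Renner [19]. Its short proof is recalled in Appendix B.

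**Lemma 1.** *Let $\omega$ be a state with $\omega\le\alpha+\Delta$, where $\alpha,\Delta\ge0$. Then $V:=\alpha^{1/2}(\alpha+\Delta)^{-1/2}$ is a contraction and $V\omega V^*\le\alpha$. Every extension $\hat\omega$ of $\omega$ satisfies $\|\hat\omega-V\hat\omega V^*\|_1\le2\sqrt{2\operatorname{tr}\Delta}$.*

## III. Basic definitions and main results

### A. Source models

The sender holds $A$, the receiver $B$, and the eavesdropper $E$. Put $d:=\max\{\dim B,\dim E,2\}$.

A *compound source* is a nonempty set $\mathfrak I$ of states on $ABE$. Its possible outputs at blocklength $n$ are the states $\rho^{\otimes n}$ with $\rho\in\mathfrak I$. We define
$$\mathcal P_{\mathfrak I}:=\{\rho_A:\rho\in\mathfrak I\},\qquad \mathfrak I_\sigma:=\{\rho\in\mathfrak I:\rho_A=\sigma\}.$$
The closure of $\mathfrak I$ is $\overline{\mathfrak I}$. In the symbol $\overline{\mathfrak I}_\sigma$, the closure is taken *before* the marginal is fixed.

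A *jammed source* is a pair $(\mathfrak N,W)$. Here $\mathfrak N$ is a nonempty set of quantum channels from a system $J$ to $ABE$, and $W$ is a Hermitian cost operator on $J$ with at least one nonpositive eigenvalue.

A state on $J^n$ is *admissible* if it is supported on the spectral subspace $\{W_1+\dots+W_n\le n^{2/3}\}$. The term $n^{2/3}$ leaves room for statistical fluctuations, and $W=0$ means that there is no constraint. The possible outputs are
$$(\mathcal N^{\otimes n}\otimes\mathrm{id}_F)(\omega_{J^nF}),$$
where $\mathcal N\in\mathfrak N$, the system $F$ is arbitrary, and $\omega_{J^n}$ is admissible. The eavesdropper holds $E^nF$. The jammer knows the protocol, but acts before it is run.

With a jammed source we associate the compound source
$$\mathfrak I(\mathfrak N,W):=\{(\mathcal N\otimes\mathrm{id})(\theta):\ \mathcal N\in\mathfrak N,\ \theta\text{ pure on }JJ',\ \operatorname{tr}\theta_JW\le0\},$$
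where $J'\cong J$ and the eavesdropper holds $EJ'$.

### B. Secret-key distillation: definitions and results

**Definition 2.** An *$(n,M,L)$ protocol* consists of a POVM on $A^n$ with outcome $(\Lambda,K)\in[L]\times[M]$ and, for each value of the public message $\Lambda$, a POVM on $B^n$ with outcome $K'\in[M]$.

Suppose that the eavesdropper holds $Z$, and let $\omega_{KK'\Lambda Z}$ be the final state. We measure performance by
$$\mathrm{err}:=\Pr(K\ne K'),\qquad \mathrm{sec}:=\log M-S(K|\Lambda Z),\qquad \mathrm{dist}:=\tfrac12\|\omega_{KK'\Lambda Z}-\Phi_M\otimes\omega_{\Lambda Z}\|_1,$$
where $\Phi_M=\frac1M\sum_m|mm\rangle\langle mm|$. The quantity $\mathrm{sec}$ is the security index of [1]. Pinsker's inequality and (F1) give
$$\mathrm{err}\le\mathrm{dist}\le\mathrm{err}+\tfrac12\|\omega_{K\Lambda Z}-\pi_M\otimes\omega_{\Lambda Z}\|_1\le\mathrm{err}+\sqrt{\mathrm{sec}},\qquad \mathrm{sec}\le\varphi_M(2\,\mathrm{dist}).\tag{1}$$
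Thus, when $\log M=O(n)$, exponential decay of $\mathrm{dist}$ is equivalent to exponential decay of $\mathrm{err}$ and $\mathrm{sec}$.

**Definition 3.** Let $C\in(0,\infty]$. A rate $R\ge0$ is *achievable with communication limit $C$* if for each $\epsilon>0$ there is a finite $R_c\le C$ with the following property. For all large $n$, some $(n,M,L)$ protocol has $M\ge2^{n(R-\epsilon)}$, $L\le2^{nR_c}$, and $\mathrm{err},\mathrm{sec}\le\epsilon$ on all possible source outputs.

The supremum of the achievable rates is denoted by $K_\to(\mathfrak I,C)$ or $K_\to(\mathfrak N,W,C)$. If the sender's POVM may depend on $\rho_A$, we write $K_{\to,\mathrm{SMI}}(\mathfrak I,C)$.

For cqq sources and $C=\infty$, these are the capacities studied in [1].

**Definition 4.** A *$k$-letter measurement* $\Gamma$ is a POVM on $A^k$ with outcome $(U,T)$ in a finite set $\mathcal U\times\mathcal T$. For a nonempty set $\mathfrak A$ of states on $ABE$, put
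$$\mathrm{gain}(\Gamma,\mathfrak A):=\inf_{\rho\in\mathfrak A}S(U|TE^k)-\sup_{\rho\in\mathfrak A}S(U|TB^k),$$
$$\mathrm{cost}(\Gamma,\mathfrak A):=\log|\mathcal T|+\sup_{\rho\in\mathfrak A}S(U|TB^k),$$
where the entropies are evaluated after applying $\Gamma$ to $\rho^{\otimes k}$. Define
$$\kappa_C(\mathfrak A):=\sup\Big\{\tfrac1k\,\mathrm{gain}(\Gamma,\mathfrak A):\ k\in\mathbb N,\ \Gamma\text{ a $k$-letter measurement},\ \mathrm{cost}(\Gamma,\mathfrak A)<kC\Big\}.$$

The trivial measurement and the bound $I(U;B^k|T)\le k\log d$ show that $0\le\kappa_C\le\log d$. Moreover,
$$\kappa_C(\mathfrak A)\ge\frac{C}{C'}\,\kappa_{C'}(\mathfrak A)\qquad(0<C<C'<\infty).\tag{2}$$
To see this, repeat $\Gamma$ on $r$ blocks, add ignored copies up to length $\lceil rkC'/C\rceil$, and let $r\to\infty$.

If all states in $\mathfrak A$ have the same $A$-marginal, the law of $(U,T)$ does not depend on $\rho$. In that case
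$$\mathrm{gain}(\Gamma,\mathfrak A)=\inf_{\rho\in\mathfrak A} I(U;B^k|T)-\sup_{\rho\in\mathfrak A} I(U;E^k|T).$$
We set
$$K^{(1)}_\to(\mathfrak I^{\otimes k}):=\inf_{\sigma\in\mathcal P_{\mathfrak I}}\ \sup_{\Gamma\ k\text{-letter}}\mathrm{gain}(\Gamma,\mathfrak I_\sigma).$$
For cqq sources this is the function used in [1]. Indeed, a POVM then acts as a stochastic matrix, and replacing $U$ by $(U,T)$ produces the Markov chain required there.

Our main results are the following three theorems.

**Theorem 5.** *For every nonempty set $\mathfrak I$ of states on $ABE$ and every $C\in(0,\infty]$,*
$$K_\to(\mathfrak I,C)=\min_{\sigma\in\mathcal P_{\overline{\mathfrak I}}}\kappa_C(\overline{\mathfrak I}_\sigma).$$
*For unlimited communication we also have*
$$K_\to(\mathfrak I,\infty)=\lim_{k\to\infty}\frac1kK^{(1)}_\to\big(\overline{\mathfrak I}^{\otimes k}\big).$$
*For each $0\le R<K_\to(\mathfrak I,C)$ there are $c,\eta>0$ and $R_c<C$ such that the following holds for all large $n$. Some $(n,\lceil2^{nR}\rceil,L)$ protocol with $L\le2^{nR_c}$ has $\mathrm{err},\mathrm{sec}\le2^{-cn}$ on $\rho^{\otimes n}$ for all $\rho\in\mathfrak I^\eta$.*

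**Theorem 6.** *For every nonempty set $\mathfrak I$ of states on $ABE$ and every $C\in(0,\infty]$,*
$$K_{\to,\mathrm{SMI}}(\mathfrak I,C)=\inf_{\sigma\in\mathcal P_{\mathfrak I}}\kappa_C(\mathfrak I_\sigma).$$
*For $C=\infty$ this equals $\lim_k\frac1kK^{(1)}_\to(\mathfrak I^{\otimes k})$. In particular, $K_\to(\mathfrak I,C)=K_{\to,\mathrm{SMI}}(\overline{\mathfrak I},C)$.*

**Theorem 7.** *For every jammed source $(\mathfrak N,W)$ and every $C\in(0,\infty]$,*
$$K_\to(\mathfrak N,W,C)=K_\to\big(\mathfrak I(\mathfrak N,W),C\big).$$
*Every smaller nonnegative rate is achievable with exponentially decaying $\mathrm{err}$, $\mathrm{sec}$ and $\mathrm{dist}$.*

The case $\dim J=1$ of Theorem 7 is the compound model. At the other extreme, take $J=AB$, $\mathfrak N=\{\mathrm{id}\}$ and $W=P-q\mathbb 1$, where $P$ is a projector onto "erroneous" pairs. The theorem then gives the optimal forward key rate against coherent attacks, under the promise that the error fraction is at most $q+n^{-1/3}$.

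## IV. Secret-key distillation without state knowledge

We begin with a code for one fixed measurement. The states it serves need not share a marginal. The proof is given in Appendix A.

**Proposition 8.** *Let $\Gamma$ be a $k$-letter measurement, $R>0$ and $C'<\infty$. Suppose that $\mathrm{gain}(\Gamma,\mathfrak A)>kR$ and $\mathrm{cost}(\Gamma,\mathfrak A)<kC'$. Then there is $c>0$ such that, for all large $n$ and all $M\le2^{nR}$, some $(n,M,L)$ protocol with $L\le2^{nC'}$ has $\mathrm{err},\mathrm{sec}\le2^{-cn}$ for every $\rho\in\mathfrak A$.*

The next step lets the measurement depend on the marginal.

**Proposition 9.** *The function $\sigma\mapsto\kappa_C(\overline{\mathfrak I}_\sigma)$ attains its minimum on $\mathcal P_{\overline{\mathfrak I}}$. For each $R\ge0$ below this minimum, protocols as in the last assertion of Theorem 5 exist.*

*Proof.* **Local codes.** Let $\sigma\in\mathcal P_{\overline{\mathfrak I}}$ and $R<\kappa_C(\overline{\mathfrak I}_\sigma)$. Choose a $k_\sigma$-letter measurement $\Gamma_\sigma$ with gain above $k_\sigma R$ and cost below $k_\sigma C$ on $\overline{\mathfrak I}_\sigma$. For this fixed measurement the entropies are uniformly continuous in $\rho$. Both strict inequalities therefore persist on $\mathfrak A_\sigma:=(\overline{\mathfrak I}_\sigma)^{\eta_\sigma}$ for some $\eta_\sigma>0$.

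There is $t_\sigma>0$ such that
$$\rho\in\mathfrak I^{t_\sigma}\ \text{ and }\ \|\rho_A-\sigma\|_1\le4t_\sigma\quad\Longrightarrow\quad\rho\in\mathfrak A_\sigma.\tag{3}$$
Otherwise, take counterexamples with $t_\sigma\to0$ and pass to a convergent subsequence. The limit lies in $\overline{\mathfrak I}_\sigma$ and has distance at least $\eta_\sigma$ from this set, which is impossible.

By (3), $\kappa_C(\overline{\mathfrak I}_{\sigma'})>R$ for all $\sigma'\in\mathcal P_{\overline{\mathfrak I}}$ near $\sigma$. The function is thus lower semicontinuous on the compact set $\mathcal P_{\overline{\mathfrak I}}$, and it attains its minimum.

**A finite cover.** Now let $R\ge0$ be below the minimum. The open balls of radius $t_\sigma$ around the points $\sigma$ cover $\mathcal P_{\overline{\mathfrak I}}$. Choose a finite subcover with centres $\sigma_1,\dots,\sigma_N$, and index the associated objects by $i$. Put $\eta:=\min_it_i$.

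Since $N$ is finite, there are $R'>R$ and a finite $C'<C$ with
$$\mathrm{gain}(\Gamma_i,\mathfrak A_i)>k_iR',\qquad\mathrm{cost}(\Gamma_i,\mathfrak A_i)<k_iC'\qquad(i\in[N]).$$
Fix $\gamma>0$ with $(1-\gamma)R'>R$. Put $n_1=\lceil\gamma n\rceil$, $n_2=n-n_1$ and $M=\lceil2^{nR}\rceil$. For large $n$ we have $M\le2^{n_2R'}$.

**The protocol.** The sender applies an informationally complete POVM to each of her first $n_1$ systems. Linear inversion of the observed frequencies gives an estimate $\hat\sigma$. By Hoeffding's inequality, $\|\hat\sigma-\rho_A\|_1\le\eta$ except with probability $2^{-c_1n}$, where $c_1>0$ does not depend on $\rho$.

She announces the first $i$ with $\|\hat\sigma-\sigma_i\|_1\le3t_i$, or $i=1$ if there is none. On the remaining $n_2$ copies, the parties run the protocol of Proposition 8 for $(\Gamma_i,\mathfrak A_i)$ with key size $M$.

**Performance.** Let $\rho\in\mathfrak I^\eta$. Then $\rho_A$ is within $2t_j$ of some $\sigma_j$. If the estimate is accurate, a suitable index therefore exists. The announced index then satisfies $\|\rho_A-\sigma_i\|_1\le4t_i$, so $\rho\in\mathfrak A_i$ by (3).

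Given $i$, the eavesdropper's first $n_1$ systems are independent of the second phase. Hence $\mathrm{err}$ and $\mathrm{sec}$ are averages over $i$ of their values in the second phase. Both are at most
$$2^{-c_2n_2}+2^{-c_1n}(1+\log M)$$
for some $c_2>0$. Finally, $L\le N2^{nC'}\le2^{nR_c}$ for any fixed $R_c\in(C',C)$ and large $n$. ∎

*Proof of Theorem 5.* For a fixed protocol, $\mathrm{err}$ and $\mathrm{sec}$ are continuous in $\rho$. A protocol for $\mathfrak I$ thus has the same guarantees on $\overline{\mathfrak I}$. We combine this with Proposition 9 and with the converse in Proposition 10 below, whose proof is independent of this section:
$$\min_\sigma\kappa_C(\overline{\mathfrak I}_\sigma)\le K_\to(\mathfrak I,C)\le K_{\to,\mathrm{SMI}}(\overline{\mathfrak I},C)\le\min_\sigma\kappa_C(\overline{\mathfrak I}_\sigma).$$
For $C=\infty$, every term $\frac1kK^{(1)}_\to(\overline{\mathfrak I}^{\otimes k})$ is at most this minimum. By Proposition 10, the lower limit of these terms is at least the capacity. The limit therefore exists and equals the capacity. ∎

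## V. Secret-key distillation with sender marginal information

**Proposition 10.** *For every $\mathfrak I$ and $C\in(0,\infty]$,*
$$K_{\to,\mathrm{SMI}}(\mathfrak I,C)\le\inf_\sigma\kappa_C(\mathfrak I_\sigma),\qquad K_{\to,\mathrm{SMI}}(\mathfrak I,\infty)\le\liminf_{n\to\infty}\frac1nK^{(1)}_\to(\mathfrak I^{\otimes n}).$$

*Proof.* Let $R$ be achievable with SMI, let $0<\epsilon<1/2$, and take protocols as in Definition 3. Fix $\sigma$. Regard the sender's POVM for $\sigma$ as an $n$-letter measurement $\Gamma$ with $(U,T)=(K,\Lambda)$.

For all $\rho\in\mathfrak I_\sigma$, security gives $S(K|\Lambda E^n)\ge\log M-\epsilon$. Fano's inequality and data processing give $S(K|\Lambda B^n)\le1+\epsilon\log M$. Hence
$$(1-\epsilon)\log M-2\le\mathrm{gain}(\Gamma,\mathfrak I_\sigma)\le n\log d.\tag{4}$$
The left side does not depend on $\sigma$. Letting $n\to\infty$ and then $\epsilon\to0$ proves both claims for $C=\infty$.

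For finite $C$, (4) gives $\log M\le2n\log d+4$. Thus $\mathrm{cost}(\Gamma,\mathfrak I_\sigma)<n(C+3\epsilon\log d)$ for large $n$, and so
$$\kappa_{C+3\epsilon\log d}(\mathfrak I_\sigma)\ge(1-\epsilon)(R-\epsilon).$$
Apply (2) and let $\epsilon\to0$. ∎

For achievability we need a continuity bound that is uniform in the number of letters. It is proved in Appendix B. With $1/\infty=0$, put
$$\mu_C(\epsilon):=\Big(4+\frac{2\log d}{C}\Big)\varphi_d(\epsilon+4\sqrt\epsilon).$$

**Lemma 11.** *Let $\mathfrak A$ and $\mathfrak A'$ be nonempty sets, each with a single $A$-marginal. Suppose that for every $\rho'\in\mathfrak A'$ there are $\rho,\tilde\rho\in\mathfrak A$ with $\|\rho'_{AB}-\rho_{AB}\|_1\le\epsilon$ and $\|\rho'_{AE}-\tilde\rho_{AE}\|_1\le\epsilon$. Then $\kappa_C(\mathfrak A')\ge\kappa_C(\mathfrak A)-\mu_C(\epsilon)$.*

*Proof of Theorem 6.* Let $0\le R<\inf_\sigma\kappa_C(\mathfrak I_\sigma)$. The nonempty compact sets of states form a compact space under the Hausdorff metric. In this space, let $\mathcal K$ be the closure of the family consisting of the closures of the sets $\mathfrak I_\sigma$.

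Each $\mathfrak A\in\mathcal K$ has a single $A$-marginal, and Lemma 11 gives $\kappa_C(\mathfrak A)>R$. By Proposition 9, there are protocols of rate $R$ with exponentially small error and leakage on a neighbourhood $\mathfrak A^{\eta(\mathfrak A)}$.

Finitely many open Hausdorff balls, with centres $\mathfrak A_i$ and radii $\eta(\mathfrak A_i)$, cover $\mathcal K$. Knowing $\sigma$, the sender announces an index $i$ with $\mathfrak I_\sigma\subset\mathfrak A_i^{\eta(\mathfrak A_i)}$, and the parties use the corresponding protocol. The receiver's measurements do not depend on $\sigma$, and the announcement has constant length. Hence $R$ is achievable.

Proposition 10 gives the converse. The limit formula follows as in Theorem 5. ∎

## VI. Secret-key distillation from jammed sources

Fix a protocol $\Pi$ and a channel $\mathcal M$ with output $A^nB^nE^n$. For an input state $\omega$, let $f_{\Pi,\mathcal M}(\omega)$ be the value of $\mathrm{dist}$ when the eavesdropper holds $E^n$ and a system purifying $\omega$. This function has three properties.

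* Any other extension of $\omega$ gives $\mathrm{dist}\le f_{\Pi,\mathcal M}(\omega)$, since it arises from the purification by a channel on the eavesdropper's side.
* The function is concave. Indeed, a mixture of purifications, with a classical flag given to the eavesdropper, extends the corresponding mixture of inputs.
* We have $|f_{\Pi,\mathcal M}(\omega)-f_{\Pi,\mathcal M}(\omega')|\le2\sqrt{\|\omega-\omega'\|_1}$. This follows because, by Uhlmann's theorem, suitable purifications are that close in trace norm.

We first allow the protocol to be chosen at random, using the method of [12].

**Proposition 12.** *Let $0\le R<K_\to(\mathfrak I(\mathfrak N,W),C)$. There are $c>0$ and $R_c<C$ such that the following holds for all large $n$. There is a random $(n,2^{\lceil nR\rceil},L)$ protocol $\Pi$ with $L\le2^{nR_c}$ and*
$$\mathbb E\,f_{\Pi,\mathcal N^{\otimes n}}(\omega)\le2^{-cn}$$
*for all $\mathcal N\in\mathfrak N$ and all admissible $\omega$.*

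*Proof.* Choose $R'$ strictly between $R$ and the capacity. Theorem 5 gives protocols $\Pi_0$ with key size $M_0=\lceil2^{nR'}\rceil$ and $\mathrm{err},\mathrm{sec}\le2^{-c_0n}$ on $\mathfrak I(\mathfrak N,W)^\eta$.

By compactness, there is $\delta>0$ such that every pure $\theta$ with $\operatorname{tr}\theta_JW\le\delta$ is within $\eta$ of a pure state of nonpositive cost. Call $\theta$ *good* if $\operatorname{tr}\theta_JW\le\delta$, and *bad* otherwise. For good $\theta$, the guarantees of $\Pi_0$ apply to $(\mathcal N\otimes\mathrm{id})(\theta)$.

The protocol $\Pi$ works as follows. Both parties reorder their systems by the same uniformly random permutation and run $\Pi_0$. They then apply the same uniformly random function $u:[M_0]\to[M]$ to their keys, where $M=2^{\lceil nR\rceil}$.

Permuting the outputs of $\mathcal N^{\otimes n}$ is equivalent to permuting its inputs. By concavity, it therefore suffices to treat permutation-invariant admissible $\omega$. Such a state has a purification $|\psi\rangle$ in the symmetric subspace of $(JJ')^n$, whose dimension $\nu$ is polynomial in $n$. With the unitarily invariant probability measure $d\theta$,
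$$|\psi\rangle=\nu\int\langle\theta^{\otimes n}|\psi\rangle\,|\theta\rangle^{\otimes n}\,d\theta=|\psi_{\rm good}\rangle+|\psi_{\rm bad}\rangle,$$
where the integral is split into good and bad $\theta$.

For bad $\theta$, Hoeffding's inequality bounds the weight of $\theta^{\otimes n}$ on the admissible subspace by $2^{-c_1n}$, uniformly in $\theta$. Hence $\|\psi_{\rm bad}\|^2\le\nu^22^{-c_1n}$. For the good part, use Cauchy–Schwarz and $\int|\langle\theta^{\otimes n}|\psi\rangle|^2d\theta=1/\nu$. This gives
$$|\psi\rangle\langle\psi|\le2\nu\int_{\rm good}\theta^{\otimes n}d\theta+2|\psi_{\rm bad}\rangle\langle\psi_{\rm bad}|.\tag{5}$$

Apply $\mathcal N^{\otimes n}$ and $\Pi_0$ to (5). Put $Y=\Lambda E^nJ'^n$ and
$$\epsilon_1:=2\nu\,2^{-c_0n/2}+2\nu^22^{-c_1n}.$$
The error probability on input $\psi$ is at most $\epsilon_1$. By Pinsker's inequality, the output $\xi_{KY}$ on input $\psi$ satisfies
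$$\xi_{KY}\le\frac{2\nu}{M_0}\,\mathbb 1\otimes\zeta_Y+\Delta.$$
Here $\zeta_Y$ is the subnormalized $Y$-output of $\int_{\rm good}\theta^{\otimes n}d\theta$, and $\Delta\ge0$ is classical on $K$ with $\operatorname{tr}\Delta\le\epsilon_1$.

By Lemma 1, $\xi_{KY}$ is within $3\sqrt{\epsilon_1}$ of a subnormalized state that is classical on $K$ and bounded by $\frac{2\nu}{M_0}\mathbb 1\otimes\zeta_Y$. Applying $u$ cannot increase the error probability. Hence (F4) and (1) give
$$\mathbb E_u\,\mathrm{dist}\le\epsilon_1+3\sqrt{\epsilon_1}+\sqrt{2\nu M/M_0},$$
which is exponentially small. ∎

Announcing the permutation and the function $u$ would exceed the communication limit. The next lemma reduces the randomness. It applies even though the leakage is not linear in the jammer's state.

**Lemma 13.** *Let $(f_a)$ be a family of concave $[0,1]$-valued functions on the states of a $D$-dimensional system, satisfying $|f_a(\omega)-f_a(\omega')|\le2\sqrt{\|\omega-\omega'\|_1}$. Suppose that for each $\omega$ some $a$ has $f_a(\omega)\le\epsilon$, where $\epsilon\le1$. Then for each $Q\in\mathbb N$ there are $a_1,\dots,a_Q$ such that*
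$$\frac1Q\sum_{j=1}^Qf_{a_j}(\omega)\le2\epsilon+\frac{2+4\ln D}{\sqrt Q}\qquad\text{for all }\omega.$$

*Proof.* Put $b=\sqrt Q$ and $S_0=0$. Given a Hermitian matrix $S_{j-1}$, let $\omega_j=e^{S_{j-1}}/\operatorname{tr}e^{S_{j-1}}$, and choose $a_j$ with $f_{a_j}(\omega_j)\le\epsilon$. Since $2\sqrt x\le1/b+bx$,
$$f_{a_j}(\omega)\le\epsilon+1/b+b\|\omega-\omega_j\|_1.$$
The left side is concave. The right side is convex and finite on all Hermitian matrices. By the separation theorem, an affine function lies between them on the states. Write this function as $\omega\mapsto\operatorname{tr}\omega Y_j$. Then
$$f_{a_j}(\omega)\le\operatorname{tr}\omega Y_j,\qquad0\le Y_j\le4b\,\mathbb 1,\qquad\operatorname{tr}\omega_jY_j\le\epsilon+1/b.$$
Set $S_j=S_{j-1}+Y_j/(4b)$. The Golden–Thompson inequality and the bound $e^y\le1+2y$ on $[0,1]$ give
$$\operatorname{tr}e^{S_j}\le\Big(1+\frac{\epsilon+1/b}{2b}\Big)\operatorname{tr}e^{S_{j-1}}.$$
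Hence $\|S_Q\|_\infty\le\ln D+Q(\epsilon+1/b)/(2b)$. Multiplying by $4b/Q$ proves the claim. ∎

*Proof of Theorem 7.* **Achievability.** Take $R$, $c$ and $R_c$ as in Proposition 12. By (F2), $\mathfrak N$ contains a $2^{-n}$-net $\mathfrak N_n$ in diamond norm of size $2^{O(n)}$.

Define a channel $\mathcal M$ whose input consists of a register with basis $\mathfrak N_n$ together with the admissible subspace. It measures the register, discards the outcome $\mathcal N$, and applies $\mathcal N^{\otimes n}$. Its input dimension is $D=2^{O(n)}$.

Let $\omega$ be an input with diagonal blocks $p_{\mathcal N}\omega_{\mathcal N}$. Convexity of the trace norm gives
$$f_{\Pi,\mathcal M}(\omega)\le\sum_{\mathcal N}p_{\mathcal N}\,f_{\Pi,\mathcal N^{\otimes n}}(\omega_{\mathcal N}).$$
So, for each $\omega$, some realization of the random protocol has $f_{\Pi,\mathcal M}(\omega)\le2^{-cn}$.

Choose $\gamma>0$ with $R_c+\gamma<C$, and apply Lemma 13 with $Q=\lfloor2^{\gamma n}\rfloor$. The sender draws $j\in[Q]$ uniformly and announces it, and the parties run the $j$-th protocol. The value of $\mathrm{dist}$ is the average over $j$. For every channel in $\mathfrak N_n$ and every admissible input, it is at most
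$$2\cdot2^{-cn}+O(n)\,2^{-\gamma n/2}.$$
Passing from the net to $\mathfrak N$ adds at most $n2^{-n}$. The bounds on $\mathrm{err}$ and $\mathrm{sec}$ follow from (1).

**Converse.** Consider protocols for $(\mathfrak N,W)$ with $\mathrm{err},\mathrm{sec}\le\epsilon<1/2$. Applying the argument for (4) to one admissible input gives $\log M=O(n)$.

Let $\theta$ be pure with $\operatorname{tr}\theta_JW\le0$. By Hoeffding's inequality, $\theta^{\otimes n}$ has weight at most $e^{-c'n^{1/3}}$ outside the admissible subspace, where $c'>0$ depends only on $W$. Its normalized projection onto that subspace is therefore at trace-norm distance $o(1/n)$ from $\theta^{\otimes n}$.

By (F1), the same protocols have $\mathrm{err},\mathrm{sec}\le\epsilon+o(1)$ uniformly on $\mathfrak I(\mathfrak N,W)$. Every rate achievable for the jammed source is thus achievable for this compound source. ∎

## VII. Discussion of regularity

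Let $\mathfrak I_\sigma^{AB}$ and $\mathfrak I_\sigma^{AE}$ be the sets of $AB$- and $AE$-marginals of $\mathfrak I_\sigma$, and let $d_H$ be the Hausdorff distance. Following [1], call $\mathfrak I$ *$\epsilon$-regular* if there is $\delta>0$ such that, for $\sigma,\sigma'\in\mathcal P_{\mathfrak I}$,
$$\|\sigma-\sigma'\|_1<\delta\ \Longrightarrow\ d_H(\mathfrak I_\sigma^{AB},\mathfrak I_{\sigma'}^{AB})+d_H(\mathfrak I_\sigma^{AE},\mathfrak I_{\sigma'}^{AE})<\epsilon.$$
Call it *regular* if this holds for every $\epsilon>0$.

**Corollary 14.** *If $\mathfrak I$ is $\epsilon$-regular, then*
$$0\le K_{\to,\mathrm{SMI}}(\mathfrak I,C)-K_\to(\mathfrak I,C)\le\mu_C(\epsilon).$$
*In particular, every regular set satisfies $K_\to(\mathfrak I,\infty)=\lim_k\frac1kK^{(1)}_\to(\mathfrak I^{\otimes k})$.*

*Proof.* Given $\sigma\in\mathcal P_{\overline{\mathfrak I}}$, choose $\sigma'\in\mathcal P_{\mathfrak I}$ within $\delta/2$ of it. Each $\rho\in\overline{\mathfrak I}_\sigma$ is a limit of states in $\mathfrak I$ whose marginals are within $\delta$ of $\sigma'$. Thus $\rho_{AB}$ and $\rho_{AE}$ have distance at most $\epsilon$ from $\mathfrak I_{\sigma'}^{AB}$ and $\mathfrak I_{\sigma'}^{AE}$, respectively.

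Lemma 11 and continuity of $\mu_C$ give $\kappa_C(\overline{\mathfrak I}_\sigma)\ge\kappa_C(\mathfrak I_{\sigma'})-\mu_C(\epsilon)$. Now apply Theorems 5 and 6. ∎

For cqq sources, the last assertion is the main theorem of [1].

The arXiv version of [1] also asserts this formula when the maps $\sigma\mapsto\mathfrak I_\sigma^{AB}$ and $\sigma\mapsto\mathfrak I_\sigma^{AE}$ are merely lower hemicontinuous. The following variant of the counterexample in [1] shows that this weaker condition is insufficient.

**Example 15.** The sender observes independent bits $X_1,X_2,X_3$. The first two are uniform, and $\Pr(X_3=1)=s$ with $s\in(0,1)\setminus\{\frac12\}$. Let $(B,E)=(X_1,X_2)$ if $s<\frac12$, and $(B,E)=(X_2,X_1)$ if $s>\frac12$.

Each marginal determines a single state, which depends continuously on it throughout $\mathcal P_{\mathfrak I}$. Both maps are therefore lower hemicontinuous. Taking $U$ to be the receiver's bit gives $\lim_k\frac1kK_\to^{(1)}(\mathfrak I^{\otimes k})=1$.

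At $s=\frac12$, however, the closure contains both assignments. On that part of the closure, every measurement has gain at most $S(U|TX_1^k)-S(U|TX_1^k)=0$. Theorem 5 gives $K_\to(\mathfrak I,\infty)=0$. The obstruction is that lower hemicontinuity need not survive taking the closure.

## VIII. Special cases: degraded and arbitrarily varying sources

The first corollary extends the single-letter formula of [6, Thm. 3] to quantum outputs and arbitrary sets of marginals.

**Corollary 16.** *Let $\mathfrak I$ be a set of cqq states with sender variable $X$. Suppose that whenever $\rho,\rho'\in\overline{\mathfrak I}$ have the same sender marginal, some channel $B\to E$ maps $\rho_{AB}$ to $\rho'_{AE}$. Then*
$$K_\to(\mathfrak I,\infty)=\min_{\sigma\in\mathcal P_{\overline{\mathfrak I}}}\Big(\min_{\rho\in\overline{\mathfrak I}_\sigma}I(X;B)_\rho-\max_{\rho'\in\overline{\mathfrak I}_\sigma}I(X;E)_{\rho'}\Big).$$

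*Proof.* The measurement with $U=X$ and constant $T$ attains the expression in parentheses. For an arbitrary $k$-letter measurement, the chain rule gives
$$I(U;B^k|T)_\rho=kI(X;B)_\rho-I(T;B^k)_\rho-I(X^k;B^k|UT)_\rho,$$
and similarly for $E$ under $\rho'$. By data processing, each subtracted term is at least as large for $B$ as for $E$. Hence the gain is at most $k\big(I(X;B)_\rho-I(X;E)_{\rho'}\big)$ for every pair $\rho,\rho'\in\overline{\mathfrak I}_\sigma$. Apply Theorem 5. ∎

**Corollary 17.** *Let $\{\rho_s\}_{s\in\mathcal S}$ be a finite set of states on $ABE$. Consider the source whose possible outputs are all products $\rho_{s_1}\otimes\dots\otimes\rho_{s_n}$. Its capacity with communication limit $C\in(0,\infty]$ is $K_\to(\mathfrak I',C)$, where*
$$\mathfrak I'=\Big\{\sum_sq(s)\,\rho_s\otimes|s\rangle\langle s|:\ q\text{ a probability distribution on }\mathcal S\Big\}$$
*and the eavesdropper holds the last factor.*

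*Proof.* On $\mathfrak I'$, both $\mathrm{err}$ and $\mathrm{sec}$ are averages of their values for the sequences $s^n$. This proves the upper bound.

For the lower bound, apply Theorem 7 with $W=0$ and the single channel $\mathcal N(\omega)=\sum_s\langle s|\omega|s\rangle\rho_s$. Its outputs include all the stated products. Every state in $\mathfrak I(\{\mathcal N\},0)$ arises from a state in $\mathfrak I'$ by a channel on the last factor. By data processing, the capacity of $\mathfrak I(\{\mathcal N\},0)$ is therefore at least that of $\mathfrak I'$. ∎

## IX. Conclusion

The forward secret-key capacity of a finite-dimensional compound source has a multi-letter description that needs no assumption on the generating set or on the sender's system. Any advantage from sender marginal information comes from limit points missing from the set. For the jammer model considered here, entangled inputs reduce the capacity no more than memoryless ones.

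The formulas concern vanishing error and a positive communication limit, and they are regularized in general. We have not optimized the error exponents, and we make no claim about the capacity at a fixed nonzero error.

## Appendix A: A universal code for a fixed measurement

**Lemma 18.** *Let $\omega_{XY}$ be classical on $X$, with $|\mathcal X|\le d_0$. Put $Q_s:=\operatorname{tr}\omega^{1+s}(\mathbb 1\otimes\omega_Y)^{-s}$, with powers taken on supports. For $|s|\le1$,*
$$\log Q_s\le-sS(X|Y)+3d_0s^2.$$

*Proof.* Take spectral decompositions $\omega=\sum_i\lambda_i|u_i\rangle\langle u_i|$ and $\mathbb 1\otimes\omega_Y=\sum_j\lambda'_j|v_j\rangle\langle v_j|$. Let the random variable $G$ equal $\ln(\lambda_i/\lambda'_j)$ with probability $\lambda_i|\langle u_i|v_j\rangle|^2$. Then $Q_s=\mathbb Ee^{sG}$ and $\mathbb EG=-S(X|Y)\ln2$.

Since $\omega\le\mathbb 1\otimes\omega_Y$, we have $Q_1\le1$. Also $Q_{-1}\le d_0$. The inequality $e^{sx}\le1+sx+s^2(e^x+e^{-x})$ now gives
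$$Q_s\le1-sS(X|Y)\ln2+(d_0+1)s^2.$$
Finish with $\ln(1+y)\le y$ and $(d_0+1)/\ln2\le3d_0$. ∎

For $\delta\in(0,1)$, set $s=\delta/(6d_0)$ and $c_0=\delta^2/(12d_0)$. Apply the lemma with trivial $Y$ and parameters $\pm s$, and use Markov's inequality. This gives the following uniform typicality bound.

**(T)** For every state $\xi$ of dimension at most $d_0$, the eigenvalues of $\xi^{\otimes r}$ above $2^{-r(S(\xi)-\delta)}$ have total weight at most $2^{-c_0r}$. The same holds for the eigenvalues below $2^{-r(S(\xi)+\delta)}$.

*Proof of Proposition 8.* The protocol combines compression with quantum side information [20] and privacy amplification.

**Parameters.** Put $X=U$, $Y=TB^k$ and $Z=TE^k$. Let $d_0$ bound the dimensions of $XY$ and $XZ$. Write $\omega$ for the state obtained from $\rho^{\otimes k}$ by applying $\Gamma$, and set
$$a_B=\sup_{\rho\in\mathfrak A}S(X|Y)_\omega,\qquad a_E=\inf_{\rho\in\mathfrak A}S(X|Z)_\omega.$$
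Choose $\delta\in(0,1)$ with $kR+8\delta\le a_E-a_B$ and $\mathrm{cost}(\Gamma,\mathfrak A)+6\delta\le kC'$. Let $s$ and $c_0$ be as above. Put $r=\lfloor n/k\rfloor$ and $L_0=\lceil2^{r(a_B+5\delta)}\rceil$. For large $n$,
$$\log(L_0M)\le r(a_E-\delta),\qquad|\mathcal T|^rL_0\le2^{nC'}.\tag{6}$$

The sender applies $\Gamma$ to $r$ blocks and obtains $(x,t)\in\mathcal U^r\times\mathcal T^r$. She announces $t$ and $f(x)$, and keeps $g(x)$ as her key. Here $f:\mathcal U^r\to[L_0]$ and $g:\mathcal U^r\to[M]$ are independent uniformly random functions, to be fixed at the end.

Let $D=(\dim ABE)^2$ and $\epsilon=2^{-c_0r/(4D)}$. By (F2), $\mathfrak A$ contains an $\epsilon$-net $\mathfrak A_0$ of size $N\le3^D2^{c_0r/4}$.

**Decoding.** Let $\tau$ be the average of $\omega_Y^{\otimes r}$ over $\rho\in\mathfrak A_0$. For $\rho\in\mathfrak A_0$, define two spectral projectors:

* $P$ projects onto the eigenvalues of $\tau$ that are at most $2^{-r(S(Y)_\omega-2\delta)}$.
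* $P'$ projects onto the eigenvalues of $\omega_{XY}^{\otimes r}$ that are at least $2^{-r(S(XY)_\omega+\delta)}$.

The rank of $\mathbb 1-P$ on $Y^r$ is at most $2^{r(S(Y)_\omega-2\delta)}$. Hence (T) gives
$$\operatorname{tr}\omega_Y^{\otimes r}(\mathbb 1-P)\le2^{-c_0r}+2^{-r\delta},\qquad\operatorname{tr}\omega_{XY}^{\otimes r}(\mathbb 1-P')\le2^{-c_0r}.$$
Put $\Theta^\rho=PP'P$, which is block diagonal in $x$. For every vector $v$,
$$\langle v,(\mathbb 1-\Theta^\rho)v\rangle=\|(\mathbb 1-P)v\|^2+\|(\mathbb 1-P')Pv\|^2\le3\|(\mathbb 1-P)v\|^2+2\|(\mathbb 1-P')v\|^2.$$
Together with the rank bound $\operatorname{tr}P'\le2^{r(S(XY)_\omega+\delta)}$, this yields
$$\operatorname{tr}\omega_{XY}^{\otimes r}(\mathbb 1-\Theta^\rho)\le8\cdot2^{-c_0r},\qquad\operatorname{tr}(\mathbb 1\otimes\tau)\Theta^\rho\le2^{r(a_B+3\delta)}.$$

We merge these tests through a function of their sum, as in [21]. Put
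$$\Sigma=\sum_{\rho\in\mathfrak A_0}\Theta^\rho,\qquad\Theta=\Sigma\,(\Sigma+2^{-r\delta})^{-1}=\sum_x|x\rangle\langle x|\otimes\Theta_x.$$
Operator monotonicity of $y\mapsto y/(y+2^{-r\delta})$ gives $\Theta\ge\Theta^\rho-2^{-r\delta}\mathbb 1$. Also $0\le\Theta\le\mathbb 1$ and $\Theta\le2^{r\delta}\Sigma$. Since $\omega_Y^{\otimes r}\le N\tau$ on the net, every $\rho\in\mathfrak A_0$ satisfies
$$\operatorname{tr}\omega_{XY}^{\otimes r}(\mathbb 1-\Theta)\le9\cdot2^{-c_0r},\qquad\sum_x\operatorname{tr}\omega_Y^{\otimes r}\Theta_x\le N^22^{r(a_B+4\delta)}.$$

The receiver estimates $x$ with the square-root measurement of the operators $\Theta_{x'}$ for which $f(x')=f(x)$, and then applies $g$. By (F3),
$$\mathbb E\,\mathrm{err}\le18\cdot2^{-c_0r}+4N^22^{r(a_B+4\delta)}/L_0\le22N^22^{-c_0r}.\tag{7}$$

**Security.** We follow Hayashi's pinching argument [22]. Let $\omega_x$ be the blocks of $\omega_{XZ}^{\otimes r}$. Put $F=(f,g)$ and $\beta=\omega_Z^{\otimes r}/(L_0M)$, and work on the support of $\beta$. Then
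$$\mathrm{sec}\le\log(L_0M)-S(F(X^r)|Z^r)=\sum_x\operatorname{tr}\omega_x\Big(\log\sum_{x':F(x')=F(x)}\omega_{x'}-\log\beta\Big).$$
By operator concavity and monotonicity of the logarithm,
$$\mathbb E\,\mathrm{sec}\le\sum_x\operatorname{tr}\omega_x\big(\log(\omega_x+\beta)-\log\beta\big).$$

Let $\omega'_x$ be the pinching of $\omega_x$ by the eigenspaces of $\beta$. Their number $w$ is at most $(r+1)^{d_0}$. Then $\omega_x\le w\,\omega'_x$, and $\omega'_x$ commutes with $\beta$. The term with index $x$ is therefore at most
$$\operatorname{tr}\omega'_x\log(\mathbb 1+w\,\omega'_x\beta^{-1})\le\frac{w^s}{s\ln2}\operatorname{tr}(\omega'_x)^{1+s}\beta^{-s}\le\frac{w^s}{s\ln2}\operatorname{tr}\omega_x^{1+s}\beta^{-s}.$$
The first inequality uses $\ln(1+y)\le y^s/s$. The second is Jensen's inequality within each eigenspace of $\beta$. Summing over $x$, and applying Lemma 18 to $\omega_{XZ}$ together with (6), we obtain
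$$\mathbb E\,\mathrm{sec}\le\frac{w^s}{s\ln2}(L_0M)^sQ_s^r\le\frac{w^s}{s\ln2}\,2^{-c_0r}.\tag{8}$$

**Fixing the functions.** Sum (7) and (8) over $\mathfrak A_0$. The total is at most $\mathrm{poly}(r)\,2^{-c_0r/4}$. Some pair $(f,g)$ therefore achieves this bound simultaneously on the whole net.

For each $\rho\in\mathfrak A$, the state $\rho^{\otimes n}$ is within $n\epsilon$ of the $n$-th tensor power of a net point. Passing to $\rho$ increases $\mathrm{err}$ by at most $n\epsilon$ and $\mathrm{sec}$ by at most $\varphi_M(n\epsilon)$. Both increments are exponentially small. ∎

## Appendix B: Continuity bounds

*Proof of Lemma 1.* Inverses are taken on supports. The bounds $V^*V\le\mathbb 1$ and $V\omega V^*\le\alpha$ are immediate. Put $\bar V=(V+V^*)/2$, so that $\bar V\le\mathbb 1$. Then
$$\operatorname{tr}(\mathbb 1-\bar V)\omega\le\operatorname{tr}(\alpha+\Delta)-\operatorname{tr}\alpha^{1/2}(\alpha+\Delta)^{1/2}\le\operatorname{tr}\Delta.$$
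Since $(\mathbb 1-V)^*(\mathbb 1-V)\le2(\mathbb 1-\bar V)$, we get $\|(\mathbb 1-V)\hat\omega^{1/2}\|_2^2\le2\operatorname{tr}\Delta$. Now apply Cauchy–Schwarz to both terms of
$$\hat\omega-V\hat\omega V^*=(\mathbb 1-V)\hat\omega+V\hat\omega(\mathbb 1-V)^*.\qquad∎$$

*Proof of Lemma 11.* We first make the marginals equal and then use the telescoping argument of Leung and Smith [23]. A similar reduction to equal marginals is used for single states in [24, App. D].

Let $\sigma$ and $\sigma'$ be the marginals of $\mathfrak A$ and $\mathfrak A'$. Then $\|\sigma-\sigma'\|_1\le\epsilon$. Apply Lemma 1 to $\sigma'\le\sigma+(\sigma'-\sigma)_+$. Choose a state $\xi$ with
$$\sigma-V\sigma'V^*=(1-\operatorname{tr}V\sigma'V^*)\,\xi,$$
and define a channel on $A$ by
$$\mathcal A(X)=VXV^*+\operatorname{tr}\big((\mathbb 1-V^*V)X\big)\,\xi.$$
Then $\mathcal A(\sigma')=\sigma$. For an extension $\rho'$ of $\sigma'$, Lemma 1 gives $\|\rho'-V\rho'V^*\|_1\le2\sqrt\epsilon$. The second term of $\mathcal A(\rho')$ is positive and has trace at most $2\sqrt\epsilon$. Hence $\|\mathcal A(\rho')-\rho'\|_1\le4\sqrt\epsilon$.

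Given a $k$-letter measurement $\Gamma$, let $\Gamma'$ apply $\mathcal A^{\otimes k}$ and then $\Gamma$. Take $\rho'\in\mathfrak A'$ and the corresponding $\rho\in\mathfrak A$. The states $\mathcal A(\rho'_{AB})$ and $\rho_{AB}$ have the same $A$-marginal and are within $\epsilon'=\epsilon+4\sqrt\epsilon$ of each other.

Replace one by the other, one copy at a time, at the input of $\Gamma$. Step $j$ changes the output by at most $\epsilon'$ in trace norm and leaves its marginal on $UTB_{\ne j}$ unchanged. We have
$$S(U|TB^k)=S(U|TB_{\ne j})+S(B_j|UTB_{\ne j})-S(B_j|TB_{\ne j}).$$
By (F1), each step therefore changes $S(U|TB^k)$ by at most $2\varphi$, where $\varphi:=\varphi_d(\epsilon')$. The same argument applies to $E$, using $\tilde\rho$. Thus
$$\mathrm{gain}(\Gamma',\mathfrak A')\ge\mathrm{gain}(\Gamma,\mathfrak A)-4k\varphi,\qquad\mathrm{cost}(\Gamma',\mathfrak A')\le\mathrm{cost}(\Gamma,\mathfrak A)+2k\varphi.$$
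It follows that $\kappa_{C+2\varphi}(\mathfrak A')\ge\kappa_C(\mathfrak A)-4\varphi$. For $C=\infty$ this is the claim. For finite $C$, (2) and the bound $\kappa\le\log d$ give
$$\kappa_C(\mathfrak A')\ge\kappa_{C+2\varphi}(\mathfrak A')-\frac{2\varphi\log d}{C},$$
which completes the proof. ∎

## References

[1] H. Boche and G. Janßen, *Distillation of secret-key from a class of compound memoryless quantum sources*, arXiv:1604.05530.

[2] R. Ahlswede and I. Csiszár, IEEE Trans. Inf. Theory 39, 1121 (1993).

[3] U. Maurer, IEEE Trans. Inf. Theory 39, 733 (1993).

[4] I. Devetak and A. Winter, Proc. R. Soc. A 461, 207 (2005).

[5] I. Csiszár and P. Narayan, IEEE Trans. Inf. Theory 46, 344 (2000).

[6] N. Tavangaran, H. Boche and R. F. Schaefer, *Secret-key generation using compound sources and one-way public communication*, arXiv:1601.07513.

[7] N. Tavangaran et al., *Secret-key capacity of infinite compound sources with communication rate constraint*, Proc. IEEE ICC (2017).

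[8] K. Watanabe, T. Matsuura and R. Takagi, *All you need is the universal correlation detector*, arXiv:2609.29954.

[9] S. Tirone, F. A. Mele, V. Giovannetti and L. Lami, *Universal entanglement distillation*, arXiv:2609.40080.

[10] R. Takagi, K. Watanabe, T. Matsuura, H. Arai and M. Hayashi, *Universal distillation of quantum entanglement*, arXiv:2609.40215.

[11] R. Renner, *Security of quantum key distribution*, arXiv:quant-ph/0512258.

[12] M. Christandl, R. König and R. Renner, Phys. Rev. Lett. 102, 020504 (2009).

[13] R. Ahlswede, Z. Wahrscheinlichkeitstheorie verw. Gebiete 44, 159 (1978).

[14] S. Arora and S. Kale, *A combinatorial, primal-dual approach to semidefinite programs*, Proc. STOC (2007).

[15] H. Boche and G. Janßen, J. Math. Phys. 55, 082208 (2014).

[16] H. Boche, C. Deppe, J. Nötzel and A. Winter, *Fully quantum arbitrarily varying channels: random coding capacity and capacity dichotomy*, Proc. IEEE ISIT (2018).

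[17] A. Winter, Commun. Math. Phys. 347, 291 (2016).

[18] M. Hayashi and H. Nagaoka, IEEE Trans. Inf. Theory 49, 1753 (2003).

[19] N. Datta and R. Renner, IEEE Trans. Inf. Theory 55, 2807 (2009).

[20] I. Devetak and A. Winter, Phys. Rev. A 68, 042301 (2003).

[21] A. W. Harrow, C. Y.-Y. Lin and A. Montanaro, *Sequential measurements, disturbance and property testing*, Proc. SODA (2017).

[22] M. Hayashi, Commun. Math. Phys. 333, 335 (2015).

[23] D. Leung and G. Smith, Commun. Math. Phys. 292, 201 (2009).

[24] *Two-way assisted quantum and secret-key capacities from bipartite state distillation*, arXiv:2612.25102.
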